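# Shortest Piecewise Linear Paths with a Given Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest paths with prescribed signature tensors can be approximated by optimizing over piecewise linear paths with $m$ steps. We determine how much length this restriction costs. For every signature of order at most three, the excess length is $(c+o(1))m^{-2}$, where $c$ is an explicit curvature integral. The same holds on an open dense set at every order. The formula fails at order four. For the unit circle, the excess is asymptotic to $((2\pi)^5/30)^{1/3}m^{-4/3}$, and the optimal polygons contain backward steps. At order $k$, the worst exponent is asymptotic to $2.678\ldots/\ln k$.

## 1. Introduction

Signature tensors encode a path in $\mathbb R^d$ by its iterated integrals [4, 7]. Finitely many of these tensors never determine the path, so a recovery method must select one solution. Pfeffer, Seigal and Sturmfels [14, Section 9] select the shortest. They fix a third order signature and minimize length among piecewise linear paths with $m$ steps. They interpret the output for $m=100$ as an approximation to a shortest smooth path.

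We ask how good this approximation is. Let $S$ be a signature truncated at order $k$. Write $\ell(S)$ for the least length of a path with signature $S$, and $\ell_m(S)$ for the least length of such a path with at most $m$ steps. Our object of study is the *excess*
$$E_m(S)=\ell_m(S)-\ell(S).$$
We prescribe all tensors of order at most $k$. For $k=3$ and paths that are not loops, this is equivalent to prescribing only the third tensor, as in [14].

The difficulty is that the signature must be matched exactly. A polygon close to a shortest path has a small error in its signature, but a small error can be expensive to repair. We show that the cost of repair is negligible up to order three, and that it can dominate from order four on.

The number $\ell(S)$ is a sub-Riemannian distance in a free nilpotent group. Rauscher, Scagliotti and Pagginelli Patricio [15] compute it by optimal control, and they prove convergence as a penalty parameter grows. Shortest paths are smooth for $k\le3$ [9, 16], but not in general [5]. Regularity estimates at all orders are given in [10]. We know of no earlier rate for $E_m$. The closest formula is due to Gleason [8]. For a $C^2$ curve $\gamma$ with curvature $\kappa$, set
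$$\mathcal K(\gamma)=\Big(\int_\gamma\kappa^{2/3}\,ds\Big)^3 .$$
Gleason showed that the longest inscribed polygon with $m$ edges is shorter than $\gamma$ by $(\mathcal K(\gamma)+o(1))/(24m^2)$.

Section 2 develops tools for changing the signature of a path with few extra steps. In Section 3 we prove, for $k\leq 3$ and every $S$, that $m^2E_m(S)$ tends to the minimum of $\mathcal K/24$ over all shortest paths. Thus the signature constraint reverses the sign in Gleason's formula. In Section 4 we find the exact asymptotics for circular arcs at order four, where the exponent drops to $4/3$. Section 5 gives an upper bound that is uniform over all signatures of order $k$. In Section 6 we show that the circle attains its exponent asymptotically as $k\to\infty$. So slow convergence occurs even when the shortest path is unique and analytic.

## 2. Signatures and their Perturbations

Fix $k\ge2$. We work in the tensor algebra of $\mathbb R^d$, truncated above degree $k$, with its Euclidean norm $|\cdot|$. Let $\mathfrak g=\mathfrak g_1\oplus\cdots\oplus\mathfrak g_k$ be the Lie algebra generated by $\mathfrak g_1=\mathbb R^d$, and let $D=\dim\mathfrak g$. The signatures of paths form the group $\exp(\mathfrak g)$. A step with increment $a$ has signature $\exp(a)$, and concatenating paths multiplies their signatures. See [7, Chapter 7] for these facts and for the existence of shortest paths.

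We use the following form of Chow's theorem [6, Lemma 1.40]. There are constants $N,C$, depending only on $d,k$, such that for all $X_w\in\mathfrak g_w$,
$$\ell_N\big(\exp(X_1+\cdots+X_k)\big)\le C\sum_w|X_w|^{1/w}.\tag{1}$$
In particular $\ell_m$ is finite for $m\ge N$, and it is attained by compactness. Throughout, $c$ and $C$ are positive constants that do not depend on $m$.

We describe a path on $[0,1]$ by its velocity $u\in L^2$, and we write $\|\cdot\|$ for the $L^2$ norm. The signature over $[0,t]$ is $\sigma_t(u)$, and $\sigma=\sigma_1$. Parametrizing at constant speed shows that $\ell(S)^2$ is the minimum of $\|u\|^2$ subject to $\sigma(u)=S$. Restricting to step functions with at most $m$ pieces gives $\ell_m(S)^2$.

**Lemma 2.1.** *We have $E_m(S)\to0$. Every sequence of shortest $m$-step paths at constant speed, with $m\to\infty$, has a subsequence whose velocities converge in $L^2$ to the velocity of a shortest path. There is a subspace $W\subseteq\mathbb R^d$ that equals the span of each shortest path, and of each shortest $m$-step path, started at the origin.*

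*Proof.* Fine polygons inscribed in a shortest path have signatures close to $S$. By (1), the error is repaired by appending a short path. Hence $E_m\to0$. The signature is weakly continuous in $u$. So a weak limit of our velocities has signature $S$ and norm at most $\ell(S)$. Its norm then equals $\ell(S)$, and the convergence is strong.

Let $W$ have least dimension among the subspaces containing a path with signature $S$. Orthogonal projection onto $W$ fixes $S$. It adds no steps, and it strictly shortens every path that leaves $W$. So the minimizers lie in $W$, and they span $W$ by minimality. ∎

Put $A_t^uX=\sigma_t(u)X\sigma_t(u)^{-1}$. Since $\sigma_t'=\sigma_tu$, the element $R_t=\sigma_t(u+v)\sigma_t(u)^{-1}$ solves $R_t'=R_t\cdot A_t^uv(t)$. Hence $R_1$ is the sum of the iterated integrals of $\Xi(t)=\int_0^tA^u_sv(s)\,ds$. Taking the logarithm gives
$$F_u(v):=\log\big(\sigma(u+v)\sigma(u)^{-1}\big)=L_u(v)+Q_u(v)+O(\|v\|_{L^1}^3),\tag{2}$$
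uniformly for $u,v$ bounded in $L^1$, where
$$L_u(v)=\Xi(1),\qquad Q_u(v)=\tfrac12\int_0^1[\Xi,\Xi']\,dt .$$

We call a path *flexible* if the vectors $A_t^uX$, for $t\in[0,1]$ and $X\in\mathfrak g_1\oplus\mathfrak g_2$, span $\mathfrak g$. In sub-Riemannian language, no abnormal lift satisfies the Goh condition [2, Chapter 12]. The next lemma is a version of the Lipschitz estimate of Agrachev and Lee [3], with control on the number of steps.

**Lemma 2.2.** *Let $u_0$ be flexible. There are $C,N,\varepsilon>0$ such that, whenever $\|u-u_0\|<\varepsilon$ and $X\in\mathfrak g$ has $|X|<\varepsilon$, some step function $v$ with at most $N$ pieces satisfies*
$$F_u(v)=X\qquad\text{and}\qquad\|u+v\|^2\le\|u\|^2+C|X| .$$

*Proof.* Choose a basis $Z_i=A^{u_0}_{t_i}X_i$ of $\mathfrak g$, where each $X_i$ is a coordinate vector $e_p$ or a bracket $[e_p,e_q]$. By continuity, the $t_i$ can be taken distinct and in $(0,1)$. Choose disjoint intervals $J_i\ni t_i$ of length $\eta$. In this proof, $o(1)$ refers to $\eta,\varepsilon\to0$. We define functions $v_i(s)$, supported on $J_i$ and continuous in $s\in\mathbb R$.

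If $X_i=e_p$, let $v_i(s)=se_p/\eta$ on $J_i$. Then $L_u(v_i(s))=s(Z_i+o(1))$.

If $X_i=[e_p,e_q]$, divide $J_i$ into $D+2$ equal parts. Let $b_j$ be the velocity of the unit square with steps $e_p,e_q,-e_p,-e_q$, traversed during the $j$th part. Some combination $b^+=\sum c_jb_j$ with $\sum c_j^2=1$ satisfies the $D+1$ linear conditions
$$L_u(b^+)=0,\qquad\langle u,b^+\rangle=0 .$$
Its $L^1$ norm is bounded independently of $\eta$. It traces closed squares of areas $c_j^2$, all with the same orientation. Since $A^u_t=A^{u_0}_{t_i}+o(1)$ on $J_i$, we get $Q_u(b^+)=Z_i+o(1)$. Squares of the opposite orientation give $b^-$, satisfying the same linear conditions, with $Q_u(b^-)=-Z_i+o(1)$. Put $v_i(s)=|s|^{1/2}b^{\operatorname{sign}s}$.

For $s\in\mathbb R^D$ let $v(s)=\sum v_i(s_i)$. The mixed terms in $Q_u(v(s))$ are $\pm\frac12[L_u(v_i),L_u(v_j)]=O(|s|^2)$. So (2) gives
$$F_u(v(s))=\sum s_iZ_i+o(1)|s|+O(|s|^{3/2}).$$
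Identify $\mathfrak g$ with $\mathbb R^D$ using the $Z_i$. Fix $\eta,\varepsilon$ so small that the error is at most $|s|/2$ when $|s|\le2|X|$. The map $s\mapsto s+X-F_u(v(s))$ sends this ball to itself, so it has a fixed point by Brouwer's theorem. Finally, $2\langle u,v(s)\rangle+\|v(s)\|^2\le C|s|$, because the terms of size $|s|^{1/2}$ are orthogonal to $u$. ∎

We can also discretize a path while preserving its signature to first order.

**Lemma 2.3.** *Let $u$ be Lipschitz. Divide $[0,1]$ into $n$ intervals of length $O(1/n)$, and let $\bar u$ be the step function of the averages of $u$. There is a step function $z=O(n^{-2})$ with $O(1)$ pieces such that $v=\bar u-z-u$ satisfies $L_u(v)=0$. Uniformly in $t$, we have $v=O(n^{-1})$, $\int_0^tv=O(n^{-2})$ and $\Xi=O(n^{-2})$.*

*Proof.* The function $\bar u-u$ is $O(n^{-1})$. Its primitive vanishes at the nodes, so it is $O(n^{-2})$. Since $A^u_t$ is Lipschitz in $t$, integration by parts gives $L_u(\bar u-u)=O(n^{-2})$. Step functions are dense in $L^2$, so $L_u$ maps a fixed finite-dimensional space of them isomorphically onto $L_u(L^2)$. Take $z$ in that space. The same integration by parts bounds $\Xi$. ∎

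## 3. Convergence is Quadratic at Order Three

We first recover the known fact that flexible shortest paths are smooth [2]. The adjoint of $L_u$ is given by $\langle(L_u^*\lambda)(t),a\rangle=\langle\lambda,A_t^ua\rangle$ for $a\in\mathbb R^d$.

**Lemma 3.1.** *The velocity $u$ of a flexible shortest path at constant speed equals $L_u^*\lambda$ for some $\lambda\in\mathfrak g$. In particular, it is analytic.*

*Proof.* If $L_u(v)=0$, then $F_u(\varepsilon v)=O(\varepsilon^2)$. Repairing this error by Lemma 2.2 gives $\|u\|^2\le\|u+\varepsilon v\|^2+O(\varepsilon^2)$ for both signs of $\varepsilon$. So $u$ is orthogonal to $\ker L_u$, and $u=L_u^*\lambda$. Now $\sigma_t'=\sigma_tu$ is a polynomial differential equation for $\sigma_t$. ∎

The next lemma is a stable form of the estimate behind Gleason's formula.

**Lemma 3.2.** *Let $f:[0,1]\to\mathbb R^d$ be $C^1$, and let $q_m$ be absolutely continuous with $q_m'\to f'$ in $L^1$. If $u_m$ is a step function with at most $m$ pieces, then*
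$$\liminf m^2\|u_m-q_m\|^2\ge\frac1{12}\Big(\int_0^1|f'|^{2/3}\Big)^3 .$$

*Proof.* Subdivide the pieces into $n=m+O(\sqrt m)$ intervals $I$, of lengths $h_I\le m^{-1/2}$. Let $a_I$ be the value of $f'$ at the midpoint of $I$, and let $b_I$ be the average of $|q_m'-a_I|$ on $I$. There $q_m$ is within $h_Ib_I$ of an affine function of slope $a_I$. Hence
$$\epsilon_I:=\|u_m-q_m\|_{L^2(I)}\ge h_I^{3/2}\big(|a_I|/\sqrt{12}-b_I\big).$$
The function $x^{2/3}$ is subadditive, and $\sum h_Ib_I^{2/3}\le(\sum h_Ib_I)^{2/3}\to0$. So $\sum\epsilon_I^{2/3}\ge12^{-1/3}\int|f'|^{2/3}-o(1)$. Hölder's inequality $(\sum\epsilon_I^{2/3})^3\le n^2\sum\epsilon_I^2$ finishes the proof. ∎

**Theorem 3.3.** *Suppose that all shortest paths with signature $S\ne1$ are flexible. Then*
$$\lim_{m\to\infty}m^2E_m(S)=\frac1{24}\min_\gamma\Big(\int_\gamma\kappa^{2/3}\,ds\Big)^3,\tag{3}$$
*where $\gamma$ ranges over these paths. Every limit of shortest $m$-step paths attains the minimum.*

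*Proof.* Both sides scale like length, so we assume $\ell(S)=1$.

For the upper bound, let $u$ be the velocity of any shortest path $\gamma$, so that $\kappa=|u'|$. Let $\rho$ be the probability density proportional to $\kappa^{2/3}+\varepsilon$. Apply Lemma 2.3 to $n$ intervals of equal $\rho$-mass. An interval of length $h$ contributes $\kappa^2h^3/12+O(h^4)$ to $\|\bar u-u\|^2$. Therefore
$$n^2\|v\|^2\longrightarrow\frac1{12}\int\frac{\kappa^2}{\rho^2}\le\frac1{12}\Big(\int(\kappa^{2/3}+\varepsilon)\Big)^3 .$$
Lemma 3.1 gives $\langle u,v\rangle=0$, so $\|u+v\|^2=1+\|v\|^2$. By (2), we have $F_u(v)=O(n^{-3})$. Lemma 2.2 now yields a step function with $n+O(1)$ pieces, signature $S$, and squared norm at most $1+\|v\|^2+O(n^{-3})$. Letting $\varepsilon\to0$, we obtain $\limsup m^2E_m\le\mathcal K(\gamma)/24$.

For the lower bound, let $u_m$ be velocities of shortest $m$-step paths. Consider any subsequence along which they converge to the velocity $u$ of a shortest path $\gamma$. We have no rate for $u_m\to u$, so we compare $u_m$ with a nearer function $q_m$.

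Let $C$ be the constant of Lemma 2.2 at $u$, enlarged so that $u=L_u^*\lambda$ with $|\lambda|\le C/2$. Fix $\varepsilon>0$. Integration by parts bounds $|Q_{u_m}(r)|$ by a constant times $\|r\|\max_t|\int_0^tr|$. Integration is a compact operator from $L^2$ to $C^0$. So the space $\Pi$ of $\mathbb R^d$-valued polynomials up to some fixed degree satisfies
$$|Q_{u_m}(r)|\le\varepsilon\|r\|^2\qquad\text{for all }r\perp\Pi\text{ and all }m .$$
Let $q_m$ be the point nearest to $u_m$ in the closed convex set
$$\mathcal C_m=\{L_{u_m}^*\mu+p\;:\;|\mu|\le C/2,\ p\in\Pi\},$$
and put $r_m=u_m-q_m$. Since $L_{u_m}^*\lambda\to u$, we have $r_m\to0$. The point $q_m$ maximizes $\langle r_m,\cdot\rangle$ on $\mathcal C_m$. Hence $r_m\perp\Pi$ and $\langle r_m,q_m\rangle=\frac C2|L_{u_m}(r_m)|$. This gives
$$\ell_m^2=\|q_m\|^2+C|L_{u_m}(r_m)|+\|r_m\|^2 .$$
On the other hand, $\sigma(q_m)=\exp(F_{u_m}(-r_m))S$. Repairing this error by Lemma 2.2 gives
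$$1\le\|q_m\|^2+C|L_{u_m}(r_m)|+C\varepsilon\|r_m\|^2+O(\|r_m\|^3).$$
By subtraction, $\ell_m^2-1\ge(1-C\varepsilon-o(1))\|u_m-q_m\|^2$.

Write $q_m=L^*_{u_m}\mu_m+p_m$. Both $\mu_m$ and $p_m$ are bounded in finite-dimensional spaces, and
$$\langle q_m'(t),a\rangle=\langle\mu_m,A_t^{u_m}[u_m(t),a]\rangle+\langle p_m'(t),a\rangle .$$
So the sequence $q_m'$ is relatively compact in $L^2$. Since $q_m\to u$, it converges to $u'$. Applying Lemma 3.2 and letting $\varepsilon\to0$, we get $\liminf m^2E_m\ge\mathcal K(\gamma)/24$ along our subsequence. The upper bound holds for every shortest path, so $\gamma$ minimizes $\mathcal K$. Lemma 2.1 now gives (3). ∎

**Corollary 3.4.** *For $k\le3$, formula (3) holds for every signature $S\neq1$, in every dimension. For each $k\ge4$, it holds on an open dense set of signatures.*

*Proof.* Let $k\le3$. By Lemma 2.1, we may assume that every shortest path $\gamma$ starts at the origin and spans $\mathbb R^d$. The time $t=0$ contributes $\mathfrak g_1\oplus\mathfrak g_2$. If $k=3$, the vectors $A^u_tX-X=[\gamma(t),X]$ with $X\in\mathfrak g_2$ span $\mathfrak g_3$. So $\gamma$ is flexible.

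For any $k$, Agrachev's theorem [1] gives an open dense set of endpoints whose shortest path is unique and not abnormal. The latter means that $L_u$ is surjective, so this path is flexible. ∎

Corollary 3.4 applies to the skyline and Klee–Minty signatures of [14]. In the following case the constant can be checked by hand.

**Example 3.5** (The unit circle). For $k=2$ and $k=3$, formula (3) gives $E_m\sim\pi^3/(3m^2)$. For $k=2$ the optimal polygon is the regular $m$-gon of area $\pi$. Its perimeter is
$$2\sqrt{\pi m\tan(\pi/m)}=2\pi+\frac{\pi^3}{3m^2}+O(m^{-4}).$$

## 4. The Circle at Order Four

Fix $0<\theta\le2\pi$. Let $S_\theta$ be the signature of the arc $\gamma(t)=(\cos t,\sin t)$, $0\le t\le\theta$, truncated at an order $k\ge4$. The solution of Dido's problem shows that $\gamma$ is the unique shortest path with its endpoints and signed area. The exception is $\theta=2\pi$, where the center is free, but it is then fixed by the third tensor. So $\ell(S_\theta)=\theta$. By Lemma 2.1, shortest $m$-step paths $P_m$ starting at $(1,0)$ are planar and converge uniformly to $\gamma$.

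Use polar coordinates $(r,\varphi)$ and put $y=(r^2-1)/2$. The forms $r^2d\varphi=x_1dx_2-x_2dx_1$ and $r^4d\varphi$ have polynomial coefficients of degree at most three. Their integrals are therefore determined by $S_\theta$, and both equal $\theta$. For large $m$ we conclude that
$$\int_{P_m}d\varphi=\theta,\qquad\int_{P_m}y\,d\varphi=0,\qquad\int_{P_m}y^2d\varphi=0.\tag{4}$$
The last equation forces $P_m$ to have a clockwise step. Squared constraints of this kind underlie the abnormal minimizers of Montgomery [13] and Liu–Sussmann [12].

Parametrize $P_m$ by arclength $s$, and write $r\,d\varphi=\cos\psi\,ds$ and $dr=\sin\psi\,ds$. For $\nu\ge1$ put $\chi=(1+y-(\nu+\frac12)y^2)/r$. Note that $(1+y)/r=1+(r-1)^2/(2r)$. Together with (4), this gives
$$E_m=\int_{P_m}(1-\chi\cos\psi)\,ds,\qquad1-\chi=(1+o(1))\,\nu y^2,\tag{5}$$
uniformly in $\nu\ge1$. As in [5], we shall adapt the parameter to the maximal deviation of the competing path.

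On each step, $y$ is a quadratic polynomial in $s$ with leading coefficient $1/2$.

**Lemma 4.1.** *Such a polynomial satisfies $\int_Ay^2ds\ge h^5/720$ for every set $A\subset\mathbb R$ of measure $h$.*

*Proof.* Translate so that $y=s^2/2-b$. The integral is smallest when $A$ is a sublevel set of $|y|$. Such a set is the union of the two intervals $\pm[a-h/4,a+h/4]$, for some $a\ge h/4$. The variance of $s^2/2$ on it is $a^2h^2/48+h^4/11520\ge h^4/720$. ∎

**Theorem 4.2.** *For $k=4$ we have*
$$E_m(S_\theta)\sim\Big(\frac{\theta^5}{30}\Big)^{1/3}m^{-4/3}.$$
*The maximal distance of $P_m$ from the unit circle is asymptotic to $E_m/2$.*

*Proof.* Put $\delta=\theta^5/(720m^4)$. The first claim says that $E_m\sim(24\delta)^{1/3}$.

We begin with the lower bound. Let $Y=\max_{P_m}|y|$, so that $0<Y\to0$. Fix a small $\varepsilon>0$ and use (5) with $\nu=(2-\varepsilon)/Y^2$. Then $|\chi|\le1$, so the integrand is nonnegative. Where $|y|>\varepsilon Y$, it is bounded below by a positive constant. So this part of $P_m$ has length $o(1)$, and the remaining part has length $\theta-o(1)$. On the remaining part the integrand is at least $1-\chi$. We apply Lemma 4.1 to each step and use the convexity of $h^5$. The contribution of this part is at least
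$$(1-o(1))\,(2-\varepsilon)\,\delta/Y^2 .$$
Where $|y|>\varepsilon Y$, we use $1-\chi\cos\psi\ge\sqrt{1-\chi^2}\,|\sin\psi|$ and $|dy|=r|\sin\psi|\,ds$. Since $|y|$ travels from $0$ to $Y$ and back, the contribution is at least
$$(2-o(1))\,Y\int_\varepsilon^1\sqrt{1-\big(1-(2-\varepsilon)x^2\big)^2}\,dx .$$
This integral tends to $2/3$ as $\varepsilon\to0$. Hence
$$E_m\ge(1-o(1))\Big(\frac{2\delta}{Y^2}+\frac{4Y}3\Big).\tag{6}$$
The last factor has the minimum $(24\delta)^{1/3}$, attained only at $Y=(3\delta)^{1/3}$. Both claims will therefore follow from a matching upper bound.

We first describe the constraints. Choose $1$-forms $\omega_1,\ldots,\omega_5$ with polynomial coefficients of degree at most three, such that $d\omega_i=p_i\,dx_1\wedge dx_2$ for
$$(p_1,\ldots,p_5)=(1,\ x_1,\ x_2,\ x_1x_2,\ x_1^2-x_2^2).$$
For a path $\eta$ starting at $(1,0)$, let $\Psi(\eta)\in\mathbb R^7$ consist of its endpoint and the five integrals $\int_\eta\omega_i$. If $\eta$ is uniformly close to $\gamma$, then it has signature $S_\theta$ as soon as
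$$\Psi(\eta)=\Psi(\gamma)\qquad\text{and}\qquad\int_\eta y^2d\varphi=0.\tag{7}$$
Indeed, the signatures of planar loops form the group $\exp(\mathfrak g_2\oplus\mathfrak g_3\oplus\mathfrak g_4)$, which is isomorphic to $\mathbb R^6$ because $\dim\mathfrak g_2=1$. The polynomial form $\omega_6=(y^2-\frac14)d\varphi$ has derivative $(r^2-1)dx_1\wedge dx_2$. Integrating $\omega_1,\ldots,\omega_6$ defines a linear map from this group to $\mathbb R^6$. Small loops around varying points show that it is surjective, hence injective. Apply this to $\eta$ followed by the reverse of $\gamma$.

The functions $p_1,\ldots,p_5$ are linearly independent on the arc. So the derivative of $\Psi$ at $\gamma$ is surjective. Fix a $7$-dimensional space $Z$ of piecewise linear variations, vanishing at time $0$, on which it is bijective. The map $z\mapsto\Psi(\eta+z)$ on $Z$ is polynomial. Its coefficients are continuous in $\eta$ under uniform convergence with bounded speed. For $\eta$ near $\gamma$, the inverse function theorem gives $z(\eta)\in Z$, continuous in $\eta$, with
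$$\Psi(\eta+z(\eta))=\Psi(\gamma),\qquad|z(\eta)|\le C|\Psi(\eta)-\Psi(\gamma)|.\tag{8}$$

To satisfy the last equation in (7) we use the looped elastica of Euler,
$$(\xi,\zeta)=(t-2\tanh t,\ 2\operatorname{sech}t),\qquad t\in\mathbb R .$$
It has unit speed, with $\int(dt-d\xi)=4$ and $\int\zeta^2d\xi=-8/3$. Truncate it, join its ends to the $\xi$-axis, approximate it by a polygon, and rescale. Since $4^3/(8/3)=24$, this gives a fixed polygon $\Lambda$ from $(0,0)$ to a point $(b,0)$ with $b>0$, such that
$$\int_\Lambda\zeta^2d\xi=-1,\qquad\operatorname{length}(\Lambda)\le b+(1+\varepsilon)24^{1/3}.$$

Let $n=m-O(1)$ and $h=\theta/n$. Take $n$ equal chords, covering the angles from $0$ to $\theta$, in a circle of radius $1+O(h^2)$ about the origin. Choose the radius so that $y$ has mean zero on each chord. On a chord of length $l$, with $s$ measured from the midpoint, we then have $y=(s^2-l^2/12)/2$. Join the ends to those of $\gamma$ by two radial steps. This polygon has length $\theta+O(h^2)$, and $\int y^2d\varphi=(1+o(1))\delta$ along it. By Stokes' theorem, its integral of $\omega_i$ differs from that of $\gamma$ by
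$$\int p_i(\gamma(\varphi))\,y\,d\varphi+O(h^4)=O(h^3).$$

For $a\in[1-\varepsilon,1+\varepsilon]$ put $\rho=a\delta^{1/3}$, so that $h^2\ll\rho\ll h$. Replace the middle segment of length $\rho b$ in one chord by a copy of $\rho\Lambda$, with the $\zeta$-axis pointing outward. Call the result $\eta_a$, parametrized at constant speed on $[0,\theta]$. Then $\Psi(\eta_a)-\Psi(\gamma)=O(h^3+\rho^2)$, so (8) gives $z(\eta_a)=O(h^{8/3})$.

Consider the path $\eta_a+z(\eta_a)$. Away from the inserted loop, the correction changes $\int y^2d\varphi$ by $o(h^4)$. On the loop, $y=\rho(\zeta+o(1))$, and $d\varphi$ equals $\rho\,d\xi$ up to total variation $o(\rho)$. Uniformly in $a$, we get
$$\int_{\eta_a+z(\eta_a)}y^2d\varphi=(1-a^3+o(1))\,\delta .$$
By the intermediate value theorem, some $a$ solves (7). This path has $n+O(1)$ steps, and its length is at most $\theta+(1+\varepsilon)^2(24\delta)^{1/3}+O(h^2)$. ∎

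No slower rate occurs at order four for shortest paths of bounded curvature. The proof uses graded endpoint corrections, as in [10, Section 2].

**Proposition 4.3.** *Let $k=4$ and let $d$ be arbitrary. If $S$ has a shortest path whose unit tangent is Lipschitz, then $E_m(S)=O(m^{-4/3})$.*

*Proof.* We may assume that this path spans $\mathbb R^d$. Let $u$ be its velocity, and take $v$ from Lemma 2.3. The path with velocity $u+v$ has length at most $\ell(S)+O(n^{-2})$. Put $w=\int_0^tv$ and write $\Xi=A_t^uw+\Theta$. Then $\Theta'=O(n^{-2})$, and integration by parts gives
$$Q_u(v)=\tfrac12\int_0^1A_t^u[w,v]\,dt+O(n^{-4}).$$
Since $\Xi(1)=0$, the second iterated integral of $\Xi$ is $Q_u(v)$. The third is $-\int\Xi\,\Xi'\,\Xi\,dt=O(n^{-5})$, and the fourth is $O(n^{-4})$. Thus $F_u(v)=X+O(n^{-4})$, where $X=O(n^{-3})$ lies in the span $V$ of the spaces $A^u_t\mathfrak g_2$.

As in Corollary 3.4, the spaces $A_t^u\mathfrak g_j$ with $j\le3$ span $\mathfrak g$. Choose a basis $A^u_{t_i}X_i$ of $V$ with $X_i\in\mathfrak g_2$. Extend it to $\mathfrak g$ using homogeneous $X_i$ of degree at most three. At each time $t_i$, insert a path with signature $\exp(s_iX_i)$. This multiplies the signature on the left by the time-ordered product $\prod\exp(s_iA_{t_i}^{u+v}X_i)$, and $A^{u+v}=A^u+O(n^{-1})$. By the inverse function theorem, the product equals $\exp(-F_u(v))$ for some $s$ with
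$$\sum s_iA^u_{t_i}X_i=-X+O(n^{-4}).$$
By (1), the insertions need $O(1)$ steps and length $O(n^{-3/2}+n^{-4/3})$. ∎

## 5. Upper Bounds via Recombination

We now allow any order and make no regularity assumption. Let $\beta=2.678\ldots$ be the solution greater than $1$ of $\beta=1+\ln(2\beta)$. Then
$$\frac{\ln x}\beta\ge1-\frac2x\qquad\text{for all }x>0,\tag{9}$$
with equality at $x=2\beta$.

A *word* is a finite sequence of homogeneous elements of $\mathfrak g$, called *letters*. Its *value* is the product of their exponentials. A word whose letters all have degree one is a piecewise linear path. We remove the other letters one degree at a time. This use of Carathéodory's theorem is in the spirit of the recombination method of Litterer and Lyons [11].

**Lemma 5.1.** *Let $w\ge2$. Suppose that the letters of a word have total norm at most $K$, and that those of degree $w$ have total norm $\varepsilon$. Without changing the value, we can delete the letters of degree $w$ and insert*

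- *$O(1)$ letters of degree one, of total norm $O(\varepsilon^{1/w})$, and*
- *letters of degree at least $2w$, of total norm $O(\varepsilon^2)$.*

*The constants depend only on $K,d,k$.*

*Proof.* Let $X_1,\ldots,X_n$ be the letters of degree $w$, and let $g$ be the value of the word without them. Let $g_i$ be the value of the part of that shorter word which precedes $X_i$, and put $Y_i=g_iX_ig_i^{-1}$. The $g_i$ are bounded, and the original value is $\prod\exp(Y_i)\cdot g$.

By Carathéodory's theorem there are $c_i\ge0$, at most $D+1$ of them nonzero, with $\sum c_iY_i=\sum Y_i$ and $\sum c_i|X_i|=\varepsilon$. The Baker–Campbell–Hausdorff formula gives
$$\prod\exp(Y_i)=\exp(Z_{2w})\cdots\exp(Z_k)\prod\exp(c_iY_i),$$
with $Z_v\in\mathfrak g_v$ of norm $O(\varepsilon^2)$. Put the $Z_v$ at the front of the word. Replace each $X_i$ by the steps that (1) provides for $\exp(c_iX_i)$, or by nothing if $c_i=0$. ∎

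**Theorem 5.2.** *There are $C$ and $m_0$, depending only on $d$ and $k$, such that*
$$E_m(S)\le C\,\ell(S)\,m^{-1/(2+\beta^{-1}\ln(k-1))}\qquad\text{for all }S\text{ and all }m\ge m_0 .$$

*Proof.* Assume $\ell(S)=1$ and let $0<\delta<1$. For $2\le w\le k$, let $\lambda_w$ be the largest power of $2$ not exceeding $\delta^{\beta^{-1}\ln((k-1)/(w-1))}$. Let $\lambda_1$ be the largest power of $2$ not exceeding $\delta^2\lambda_2$. Then $\lambda_1\le\cdots\le\lambda_k=1$. Inequality (9) with $x=(v-1)/(w-1)$ gives
$$(\lambda_w/\lambda_v)^{v-1}\le C\delta^{v-2w}\qquad\text{for }w\ge2\text{ and }2w\le v\le k.\tag{10}$$

For $w=1,\ldots,k$ we construct a word of value $S$ with no letters of degrees $2,\ldots,w$. It has $O(1/\lambda_1)$ letters of degree one, and it is divided into $1/\lambda_w$ consecutive blocks. In each block, the letters of degree one have total norm at most $(1+C\delta)\lambda_w$. Those of degree $v>w$ have total norm at most
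$$C\lambda_w\min\big(\lambda_w^{v-1},\ \lambda_v^{v-1}\delta^v\big).\tag{11}$$

For $w=1$, cut a shortest path into pieces of length $\lambda_1$. Write the signature of each piece as $\exp(X_1)\cdots\exp(X_k)$ with $X_v\in\mathfrak g_v$. Then $|X_1|\le\lambda_1$ and $|X_v|\le C\lambda_1^v$. This gives (11), since $\lambda_1\le\delta^2\lambda_v$.

To pass from $w-1$ to $w$, merge the blocks in consecutive groups of $\lambda_w/\lambda_{w-1}$. The bound (11) then holds for all $v\ge w$. Dilate each block, multiplying degree $v$ by $\lambda_w^{-v}$. Its letters now have bounded total norm, and those of degree $w$ have total norm $O(\delta^w)$. Apply Lemma 5.1 and undo the dilation. The new letters of degree one have total norm $O(\delta\lambda_w)$. The new letters of degree $v\ge2w$ have total norm $O(\delta^{2w}\lambda_w^v)$, which satisfies (11) by (10).

For $w=k$ we have a path with signature $S$ and length $1+O(\delta)$. It has $O(\delta^{-2-\beta^{-1}\ln(k-1)})$ steps. Choosing $\delta$ in terms of $m$ proves the theorem. ∎

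## 6. The Circle at High Order

We return to the paths $P_m$ of Section 4, parametrized by arclength, and write $E=E_m(S_\theta)>0$. Let $\tau(s)=\int_0^sr^2d\varphi$. The derivative $\tau'=r\cos\psi$ is constant on each step. For large $m$, we have $|\tau'|\le2$ and $|y'|\le2$. Let $B=\{s:\tau'(s)<1/4\}$. For $\nu=1$, the integrand in (5) is nonnegative, and it is at least $1/2$ on $B$. So $|B|\le2E$.

Put $Ig(s)=\int_0^sg\,d\tau$. A *chain* is a sequence of functions $g_1,\ldots,g_n$ with weights. It starts with $g_1=y$, of weight $1$. A member $g$ of weight $w$ is followed either by $Ig$, of weight $w+1$, or by $I(g^2)$, of weight $2w+1$.

By the shuffle relations, a member of weight $w$, evaluated at $s$, is a linear function of the signature of $P_m|_{[0,s]}$ up to order $2w$. The same function vanishes along the circle. So the member vanishes at the end of $P_m$ whenever $2w\le k$.

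The *size* of the chain on an interval $J$ is
$$\rho(J)=\max_i\max_J|g_i|^{1/\operatorname{weight}(g_i)}.$$
Iterated primitives followed by one squaring, and this gauge, are used in [5] to construct nonsmooth shortest paths. We shall alternate the two operations many times.

**Lemma 6.1.** *Let $g_1,\ldots,g_n$ be a chain, and let $z=I(g_n^2)$ have weight $w$. If $J=[a,b]$ satisfies $\rho(J)\le b-a$, then*
$$z(b)-z(a)\ge c\,\rho(J)^w-C\,|B\cap J|^w .$$

*Proof.* Write $\rho=\rho(J)$. We claim there is $c_0>0$ such that $|B\cap J|\le c_0\rho$ implies $\int_Jg_n^2\,ds\ge c_0\rho^w$.

Otherwise, take a sequence of counterexamples with $c_0\to0$. In each one, choose a subinterval of length $\rho$ on which the size is attained. Rescale it to $[0,1]$, and divide $g_i$ by $\rho^{\operatorname{weight}(g_i)}$. The relations $g_{i+1}'=g_i\tau'$ and $g_{i+1}'=g_i^2\tau'$ are preserved. The rescaled functions are bounded by $1$ and uniformly Lipschitz. Along a subsequence they converge uniformly, and $\tau'$ converges weakly to a function that is at least $1/4$. The limit chain has size $1$ and $g_n=0$. The relations then force every $g_i$ to vanish, a contradiction.

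Since $\tau'\ge\frac14-3\cdot\mathbf 1_B$, we have
$$z(b)-z(a)\ge\tfrac14\int_Jg_n^2\,ds-3|B\cap J|\,\rho^{w-1}.$$
If $|B\cap J|\le c_0\rho/24$, this is at least $c_0\rho^w/8$. Otherwise $\rho\le C|B\cap J|$, and the assertion follows as well. ∎

**Theorem 6.2.** *For all large $k$ there is a number $A_k\ge\beta^{-1}(\ln k-\ln\ln k)-O(1)$ such that $E_m(S_\theta)\ge c\,m^{-1/A_k}$ for all large $m$.*

*Proof.* Let $R$ be the largest integer with $(4R+8)(2\beta)^{R-1}\le k$. Put $z_0=y$ and $w_0=1$. For $1\le i\le R$ define
$$f_i=I^{j_i}z_{i-1},\qquad z_i=I(f_i^2),\qquad w_i=2(w_{i-1}+j_i)+1,$$
where $j_1=R$ and $j_i=\lceil(\beta-1)w_{i-1}\rceil$ for $i\ge2$. Together with the intermediate primitives, these functions form a chain in which $z_i$ has weight $w_i$. We have $w_1=2R+3$ and $w_i+1\le2\beta(w_{i-1}+1)$ for $i\ge2$. So $2w_R\le k$, and $z_R$ vanishes at both ends of $P_m$. Let $\rho_i$ denote the size of the chain up to $f_i$.

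Write $J(\lambda)=[s_0-\lambda,s_0+\lambda]$. By the Hardy–Littlewood maximal inequality, we can choose $s_0$ in the middle third of $P_m$, at distance at least $c/m$ from all vertices, such that
$$|B\cap J(\lambda)|\le CE\lambda\qquad\text{for all }\lambda>0.\tag{12}$$
Put $\lambda_R=\theta/3$. For $i\ge2$ put $\lambda_{i-1}=\lambda_iE^{a_i}$, where $a_i=j_i/(w_{i-1}+j_i)$. We prove by descending induction that
$$\rho_i(J(\lambda_i))\le CE\lambda_i.\tag{13}$$
For $i=R$, apply Lemma 6.1 to the whole path. Its hypothesis holds because $\max|y|\to0$.

Assume (13) for some $i\ge2$. Abbreviate $z=z_{i-1}$, $w=w_{i-1}$, $j=j_i$ and $\lambda=\lambda_{i-1}$. Then $E\lambda_i\ll\lambda\ll\lambda_i$. So Lemma 6.1 applies to $z$ on every subinterval of $J(\lambda_i)$ of length at least $\lambda$. On $J(\lambda_i)$ we have
$$|z|\le C\lambda^w,\qquad|I^jz|\le C(E\lambda_i)^{w+j}=C\lambda^j(E\lambda)^w.\tag{14}$$

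Let $J'\subset J((2w+1)\lambda)$ be an interval of length $\lambda$. By (12), $\tau$ increases by at least $\lambda/8$ from one end of $J'$ to the other. Choose a smooth function $0\le b\le1$, supported strictly between these two values of $\tau$, with $\int b\ge c\lambda$ and $|b^{(j)}|\le C\lambda^{-j}$. Integrating by parts $j$ times and using (14), we get
$$\Big|\int_{J'}b(\tau)\,z\,d\tau\Big|\le C\lambda(E\lambda)^w .$$
If $z$ has no zero in $J'$, the left side is at least $c\lambda\min_{J'}|z|-2|B\cap J'|\max_{J'}|z|$. In all cases,
$$\min_{J'}|z|\le C(E\lambda)^w+CE\max_{J'}|z|.\tag{15}$$

Let $M_n$ be the maximum of $|z|$ on $J((2n+1)\lambda)$. For $0\le n<w$, apply (15) to the two outermost intervals of length $\lambda$ in $J((2n+3)\lambda)$. This gives points $s_-$ and $s_+$ with $|z(s_\pm)|\le C(E\lambda)^w+CEM_{n+1}$. For $s\in J((2n+1)\lambda)$, Lemma 6.1 on $[s_-,s]$ and $[s,s_+]$ gives
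$$z(s_-)-C(E\lambda)^w\le z(s)\le z(s_+)+C(E\lambda)^w .$$
Hence $M_n\le C(E\lambda)^w+CEM_{n+1}$. Iterating $w$ times and using $M_w\le C\lambda^w$, we find $M_0\le C(E\lambda)^w$. Lemma 6.1 on $J(\lambda)$ now gives (13) for $i-1$.

We have $\lambda_1=\frac\theta3E^{A_k}$, where $A_k=a_2+\cdots+a_R<R$. Suppose that $J(\lambda_1)$ contains no vertex. Then $\tau'$ is constant there, and it is at least $1/4$ by (12). So $f_1=I^Ry$ is a polynomial of degree $R+2$ on this interval, with leading coefficient at least $c$. By (13),
$$c\lambda_1^{R+2}\le\max_{J(\lambda_1)}|f_1|\le C(E\lambda_1)^{R+1}.$$
This gives $\lambda_1\le CE^{R+1}$, which is false for large $m$. So $J(\lambda_1)$ contains a vertex, and $\lambda_1\ge c/m$. That is, $E\ge c\,m^{-1/A_k}$.

Finally, $a_i\ge(\beta-1)/\beta=\beta^{-1}\ln(2\beta)$. The choice of $R$ gives $R\ln(2\beta)\ge\ln k-\ln\ln k-O(1)$, and the bound on $A_k$ follows. ∎

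Let $\alpha_{d,k}$ be the supremum of all $\alpha$ such that $E_m(S)=O(m^{-\alpha})$ for every signature $S$ of order $k$ in $\mathbb R^d$. Corollary 3.4, Example 3.5, and Theorems 4.2, 5.2 and 6.2 combine as follows.

**Corollary 6.3.** *Let $d\ge2$. Then $\alpha_{d,2}=\alpha_{d,3}=2$ and $\alpha_{d,4}\le4/3$. Uniformly in $d$,*
$$\frac1{\alpha_{d,k}}=\frac{\ln k}\beta+O(\ln\ln k)\qquad\text{as }k\to\infty .$$

We have not determined $\alpha_{d,k}$ for any single $k\ge4$. We also do not know whether, at order three, the ratio $m^2E_m(S)/\ell(S)$ is bounded uniformly in $S$ and $m\ge m_0$.
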